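# Drift or Calendar? Differences in Cohort Speed Resolve the Age–Period–Cohort Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A rise in defaults can mean that new loans are worse or that times are worse. Calendar date is entry date plus age, so the classical age–period–cohort model cannot tell the two apart without a measured covariate or a constraint on the trend. We show that this obstacle almost always disappears when cohorts run through one timing curve at different speeds. Let the cohort levels, the speeds, the timing curve and the calendar effect all be unknown functions. One snapshot identifies all four, unless the timing curve begins as a gamma curve or the speed path lies on a conic. The speeds need only be continuous, and the other functions need no smoothness. The result follows from a classification of the ways in which two such models can give the same data. We also find the minimax rate for the trend that the classical model loses. With exposure $n$, a reference cohort, and unknown Lipschitz speeds that differ from the reference by $d$, the rate is $\min\{1,\ n^{-1/2}d^{-1}+n^{-1}d^{-5/2}\}$. The trend can therefore be learned exactly when $d\gg n^{-2/5}$, and at the parametric rate when $d$ is fixed.

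## 1 Introduction

Loans, patent applications and insurance claims enter in cohorts and reveal their outcomes over years. When the observed rate of a cohort departs from that of its predecessors, there are three possible explanations. The cohort may have a different *level*, so that more of its units will have the event. It may have a different *speed*, so that the same events come sooner. Or a *calendar effect*, such as a recession, may be acting on all cohorts at once. The three explanations give different forecasts.

Existing results separate these explanations only in part. With equal speeds, the curvatures of the age, calendar and cohort effects are identified, but their linear trends are not (Holford, 1983; Kuang et al., 2008a). With no calendar effect, level and speed can be separated (Lee et al., 2017). Yin et al. (2026) put all three in one model. They identify it when the calendar acts through measured covariates that differ across groups, and they regard unmeasured common shocks as absorbed into level or speed. Their experiments show how much then depends on the covariates. The calendar adjustment gave the main gain over the chain ladder on mortgages, relied on an outcome-driven covariate on patents, and increased the error in both replication data sets.

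We ask what their model identifies with no covariates, no groups and an arbitrary calendar effect. Adding an unknown speed function to an unidentified model might be expected to make matters worse. In fact a change of speed stretches the age effect and leaves the calendar alone, and this reveals the trend that equal speeds hide.

**Contributions.**

- **One snapshot identifies level, speed, timing and calendar** (Section 3). Outside an explicit finite-dimensional family of timing curves, no calendar effect can be mistaken for a change of speed. The remaining functions are then identified if and only if the reciprocal speed is not affine in the entry date (Theorem 1).
- **Identification fails in only two ways** (Section 3). One generalises the classical linear trend. The other exchanges speed for a quadratic calendar effect, and needs a special timing curve (Theorem 2).
- **The recovered trend has a sharp price** (Section 4). We give matching upper and lower bounds in the exposure and the size of the speed differences, with all four functions unknown (Theorem 3).

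Proofs are in Appendices A and B.

## 2 Setup

Units enter at dates $c\in[0,T]$. At the snapshot $T$ they have been observed at ages $0<a<T-c$. On this triangle the data identify the event rate $h(c,a)$, which may be a sub-distribution hazard or a density of cumulative incidence. The model is
$$h(c,a)=\theta(c)\,s(c)\,\lambda_0\big(s(c)a\big)\,\kappa(c+a),$$
with level $\theta$, speed $s$, timing curve $\lambda_0$ and calendar effect $\kappa$. It is the calendar model of Yin et al. (2026) with a single group and a free function in place of the covariate term. Put $\alpha=\log(\theta s)$, $\varphi=\log\lambda_0$ and $\psi=\log\kappa$, so that
$$\log h(c,a)=\alpha(c)+\varphi\big(s(c)a\big)+\psi(c+a).\tag{1}$$
We write $t=c+a$ for the calendar date, $z=s(c)a$ for the rescaled age and $\tau=1/s$ for the *time scale*. The observed rescaled ages fill $(0,U)$, where $U=\max_c s(c)(T-c)$.

**Identification.** A *representation* is a quadruple $(\alpha,s,\varphi,\psi)$. Two representations are *equivalent* if they give the same $h$ almost everywhere. A *normalisation* adds constants with sum zero to $\alpha,\varphi,\psi$, and replaces $(s,\varphi)$ by $(\rho s,\varphi(\cdot/\rho))$ for some $\rho>0$. A function is *identified* if all equivalent representations agree on it up to normalisation.

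**Trend transfers.** Suppose that $\tau$ is affine on $[0,T]$, with slope $k$. Then
$$\int_0^{c+a}\frac{dr}{\tau(r)}=\int_0^{c}\frac{dr}{\tau(r)}+\int_0^{s(c)a}\frac{dr}{1+kr}.\tag{2}$$
We may therefore subtract any multiple of the left side from $\psi$, and add the same multiple of the two terms on the right to $\alpha$ and $\varphi$. We call this a *trend transfer*. It is defined only when $\tau$ is affine. For $k=0$ it is the classical age–period–cohort ambiguity.

## 3 In principle, one snapshot separates drift from the calendar

When can two different representations give the same data? We allow levels and calendar effects that jump, and timing curves with spikes.

**Assumption 1 (Continuous speeds).** The speed $s$ is positive and continuous on $[0,T]$, and $\alpha$ is measurable. The functions $\varphi$ and $\psi$ are locally integrable on $(0,U)$ and $(0,T)$.

Call $\lambda_0$ *exceptional* if, on some interval $(0,z_0)$,
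$$\lambda_0(z)=C\,z^{\gamma}(1+kz)^{\mu}\exp(b_1z+b_2z^2)$$
for real constants. Call $Cz^\gamma e^{bz}$ a *gamma curve*. A *conic* is the zero set of a nonzero polynomial of degree at most two.

**Theorem 1 (Identification with an unknown calendar).** *Under Assumption 1:*

1. *If $\lambda_0$ is not exceptional, then $s$ is identified. The functions $\theta$, $\lambda_0$ and $\kappa$ are then identified if and only if $\tau$ is not affine. If $\tau$ is affine, they are identified exactly up to trend transfers.*
2. *If $\lambda_0$ is not a gamma curve on any interval $(0,z_0)$, and the graph of $s$ lies on no conic, then all four functions are identified.*
3. *If $\lambda_0$ is a gamma curve, then $s$ is not identified, whatever its path.*

*In words:* for a typical timing curve, any bend in the time scale, at any entry date, determines the whole decomposition.

In the identified case the data also determine the rate of a cohort at a horizon $H$ with $s(c)H\le U$, along any future calendar path specified relative to the past. One such path holds the calendar effect at its recent average. In the classical model that forecast depends on the unidentified trend (Kuang et al., 2008b).

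For an exceptional curve, $z\varphi'(z)$ is rational, is regular at zero, has at most one finite pole and grows at most quadratically. Part 1 therefore covers every log-normal density, every Weibull density with shape other than 1 or 2, and every log-logistic density with shape other than 1.

The mechanism is easiest to see when all functions are smooth and the speeds are known. In the coordinates $(c,t)$, a mixed derivative removes level and calendar:
$$\tau(c)^2\,\partial_c\partial_t\log h=-\varphi''(z)-\tau'(c)\,\{z\varphi''(z)+\varphi'(z)\}.$$
Equal speeds reveal only the curvature $\varphi''$. Two cohorts with different $\tau'$ reveal the slope $\varphi'$ as well. The main difficulty is that the speeds are unknown, so a rival explanation can change all four functions together. The next theorem describes such rivals.

**Theorem 2 (The two ways in which identification fails).** *Let $(\alpha,s,\varphi,\psi)$ and $(\tilde\alpha,\tilde s,\tilde\varphi,\tilde\psi)$ be equivalent representations that satisfy Assumption 1.*

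1. *If $\tilde s/s$ is constant, they differ by a normalisation and at most one trend transfer.*
2. *Otherwise, after normalising and applying at most one trend transfer to each, there are constants such that*
$$\varphi(z)=\gamma\log z+b_1z+b_2z^2,\qquad \tilde\varphi(z)=\gamma\log z+\tilde b_1z+\tilde b_2z^2\tag{3}$$
*near $z=0$, and, for all $t,c\in(0,T)$,*
$$\psi(t)-\tilde\psi(t)=\beta_1t+\beta_2t^2,\qquad \tilde b_1\tilde s-b_1s=\beta_1+2\beta_2c,\qquad \tilde b_2\tilde s^2-b_2s^2=\beta_2.\tag{4}$$

*Conversely, suppose that (3) holds at all observed rescaled ages, that (4) holds, and that $\tilde\alpha-\alpha=\gamma\log(s/\tilde s)+\beta_1c+\beta_2c^2$. Then the representations are equivalent.*

*In words:* two explanations of the same data can disagree about the log calendar effect only by a quadratic and two logarithms. They always agree about its jumps and kinks.

The conics in Theorem 1 do occur. Take $\lambda_0(z)=ze^{-z^2}$ and $s(c)^2=1+(1+c)^2$. With suitable levels, the same data arise from $\tilde\lambda_0(z)=ze^{2z-z^2}$, $\tilde s(c)=1+c$ and $\tilde\psi(t)=\psi(t)-2t-t^2$.

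*What was known and what is new.* Without a calendar effect, power laws are the classical obstacle to separating level from speed (Chen and Jewell, 2001; Lee et al., 2017). Theorem 1 shows that gamma curves take over this role when the calendar is unknown. Mammen et al. (2021) estimate a nonparametric calendar effect at equal speeds, under an identifying restriction on it. The example of an unidentified common trend in Yin et al. (2026) also has equal speeds, and is the case $k=0$ of (2).

The idea that non-additive structure can help is old. It appears in age–period interaction models (Moolgavkar et al., 1979) and in Lee–Carter models with cohort effects (Beutner et al., 2017). For known smooth speeds, the affine criterion is an instance of a classical fact: three families of curves carry an additive relation exactly when they form a hexagonal web (Blaschke and Bol, 1938). We know of no earlier identification theorem or classification in which both the speeds and the calendar effect are unknown functions.

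## 4 In practice, precision is set by how much speeds differ

Theorem 1 applies to an arbitrarily small bend, and its proof uses ages near zero. How large must speed differences be in a finite sample, and do ordinary ages suffice?

Let the events form a Poisson process on the triangle with intensity $n\,h(c,a)$. As in Yin et al. (2026), a reference cohort sets the time scale. Here it is an interval of entry dates, such as one origination year, that share a speed. Fix $c_1>0$, a closed interval $J\subset[c_1,T)$ of positive length, ages $0<a_1<a_2$ with $\max J+2a_2<T$, and a constant $L$. The following replaces Assumption 1.

**Assumption 2 (Reference cohort).**

- (R1) $s=1$ on $[0,c_1)$, and $1/2\le s\le2$ everywhere.
- (R2) $|\alpha|,|\psi|\le L$. The function $\psi$ is $L$-Lipschitz, and so is $\alpha$ on $[0,c_1)$. The $C^3$ norm of $\varphi$ on $[a_1/2,T]$ is at most $L$.
- (R3) The function $M(z)=z^2\varphi''(z)$ satisfies $|M'|\ge1/L$ on $[a_1/2,2a_2]$.
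- (R4) Either $s$ and $\alpha$ are $L$-Lipschitz on $J$ (*drifting speeds*), or $J$ consists of a known number $K_0$ of equal intervals, on each of which $s$ is constant and $\alpha$ is $L$-Lipschitz (*stepwise speeds*).

The function $M$ is constant exactly for gamma curves, so (R3) keeps the timing curve away from the obstacle in Theorem 1.

The target is the *calendar trend* $\beta=\int\psi'(t)\,\omega(t)\,dt$, where $\omega$ is a fixed smooth probability density with compact support in $(c_1+a_1,T)$. This is the one number that the classical model loses. For either version of (R4), let $\mathcal P(d)$ be the class of representations that satisfy Assumption 2 and
$$\frac1{|J|}\int_J\{s(c)-1\}^2\,dc\ \ge\ d^2 .$$

**Theorem 3 (The price of an unknown calendar).** *Let $L$ be large enough, $n\ge1$ and $0<d\le1/4$. Put*
$$R=\min\Big\{1,\ \frac1{\sqrt n\,d}+\frac1{n\,d^{5/2}}\Big\}\ \text{ for drifting speeds},\qquad R=\min\Big\{1,\ \frac1{\sqrt n\,d}\Big\}\ \text{ for stepwise speeds}.$$

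1. *For every $\varepsilon>0$ there is an estimator with $\sup_{\mathcal P(d)}\mathbb P(|\hat\beta-\beta|>CR)\le\varepsilon$.*
2. *Every estimator has $\sup_{\mathcal P(d)}\mathbb P(|\tilde\beta-\beta|\ge R/C)\ge1/4$. The bound $\min\{1,1/(\sqrt n\,d)\}$ holds even when $s$ is known.*

*The constant $C$ depends on $\varepsilon$ and on the quantities fixed above, but not on $n$ or $d$.*

*In words:* separating drift from the calendar multiplies the variance by a factor of order $1/d^2$. Not knowing the speeds costs only a further constant when they are stepwise, or when $d\ge n^{-1/3}$. For drifting speeds a second term takes over below that point, and at $d\asymp n^{-2/5}$ the trend is lost again.

The estimator is explicit and uses only ages above $a_1/2$. It has three steps.

1. The reference cohort gives $\psi'-\beta$ and $\varphi'+\beta$, as in the classical model.
2. The curvature of each other cohort's calendar-adjusted curve gives its speed. This step does not involve $\beta$.
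3. The slope of that curve differs from the slope predicted by the reference by exactly $\beta\{1-s(c)\}$. A regression across cohorts gives $\beta$.

*What was known and what is new.* The last regression has an estimated regressor, and we handle it with split-sample instruments (Angrist and Krueger, 1995). The second term of the rate is of the kind that arises with many weak instruments (Chao and Swanson, 2005). The threshold $n^{-2/5}$ is the detection boundary for a Lipschitz signal, and the random-sign construction in our lower bound comes from that theory (Ingster and Suslina, 2003). What is new is the reduction of the age–period–cohort problem to such a regression, with four unknown functions, and the proof that its rate is optimal.

## 5 Discussion

**What cohort speeds are good for.** Yin et al. (2026) find that a young cohort reveals little about its own speed. Our results give speeds a different use. The cohorts in $J$ can be old ones, whose speeds are well measured. Because calendar curvature is identified up to the snapshot, speed differences among those cohorts fix the calendar trend at recent dates too.

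**Limitations.** Identification comes from the structure of (1). Cohorts must share a timing curve, and the calendar must act multiplicatively. An omitted interaction proportional to $a\{1-s(c)\}$ would be read as a trend. The results use a continuum of entry dates and do not cover coarsely aggregated triangles. Theorems 1 and 2 assume continuous speeds. Theorem 3 allows steps, but it assumes a reference cohort and Poisson counts, and its estimator is tuned with $d$. We have not tested the estimator on data.

**Outlook.** Without a reference cohort, Theorem 1 suggests that $d$ should be replaced by the distance of $\tau$ from the affine functions. The sharp rate in that setting remains open.

## A Proofs for Section 3

Fix two equivalent representations. We do not distinguish functions that agree almost everywhere. Let $\zeta=\psi-\tilde\psi$, and let $y=\zeta'$ in the sense of distributions. Then
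$$\zeta(c+a)+\varphi(s(c)a)-\tilde\varphi(\tilde s(c)a)\quad\text{does not depend on }a\in(0,T-c).\tag{5}$$
At first this holds for almost every $c$. Integrating against a test function of $a$ with integral zero gives a continuous function of $c$, so (5) holds for every $c\in(0,T)$.

Put $x=\log a$, $u=\log s$, $v=\log\tilde s$, $f(x)=\varphi(e^x)$, $g(x)=\tilde\varphi(e^x)$ and $Z(c,x)=\zeta(c+e^x)$. The expression in (5) becomes
$$Z(c,x)+f(x+u)-g(x+v).\tag{6}$$
Its integral against a test function of $x$ is smooth in $(c,u,v)$, because a change of variables moves these parameters onto the test function.

We use one standard fact. A distribution that solves a linear ordinary differential equation with analytic coefficients and right side is analytic wherever the leading coefficient is nonzero.

### A.1 A differential equation for the calendar difference

**Lemma 4.** *Let $u,v$ be smooth near $c$, and put $p=u'$, $q=v'$ and $w=q-p$, evaluated at $c$. Write $a=t-c$. If $w=0$, then $(1-pa)y(t)$ is constant on $(c,T)$. If $w\ne0$, then on $(c,T)$*
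$$(1-pa)(1-qa)\,y'(t)+\Big\{(pq-p')a-\frac{w'}w(1-pa)\Big\}\,y(t)=\text{const}.\tag{7}$$

*Proof.* Apply $\partial_c-p\,\partial_x$ to (6). This shows that $(1-pa)\,y(c+a)-w\,g'(x+v)$ does not depend on $x$, which settles the case $w=0$. If $w\neq0$, apply $\partial_c-q\,\partial_x-w'/w$. It annihilates $w\,g'(x+v)$. Since $\partial_x=a\,\partial_a$, it turns $(1-pa)\,y(c+a)$ into the left side of (7). ∎

### A.2 Smoothness is automatic

**Lemma 5.** *The function $\zeta$ is analytic near all but countably many points of $(0,T)$.*

*Proof.* Fix a small $\delta>0$. It suffices to show that $\zeta$ is analytic on $(\delta,T-\delta)$ outside a finite set. We take $c\in(0,\delta)$ and work with distributions on $X=(-\infty,\log(T-\delta))$. For each such $c$, the dates $c+e^x$ with $x\in X$ cover $(\delta,T-\delta)$.

Suppose first that $f''(\cdot+u(c))$ and $g''(\cdot+v(c))$ are linearly independent for some $c$. Integrate the equation $Z_x+f'(\cdot+u)-g'(\cdot+v)=0$ against two test functions, chosen so that the Jacobian in $(u,v)$ is nonsingular. By the implicit function theorem and the continuity of $u$ and $v$, both are smooth near $c$. Lemma 4 then gives an equation for $y$ whose leading coefficient has at most two zeros, and we are done.

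Suppose instead that these two distributions are dependent for every $c$. If $Z_{xx}(c,\cdot)=0$ for some $c$, then $a^2\zeta''+a\zeta'=0$, and again we are done. Otherwise $Z_{xx}=g''(\cdot+v)-f''(\cdot+u)$ is, for every $c$, a nonzero multiple of one of the two distributions. By symmetry we may assume that
$$Z_{xx}(c,\cdot)=r(c)\,f''(\cdot+u(c)),\qquad r(c)\ne0,$$
for uncountably many $c$.

The corresponding points $(c,u(c),r(c))$ form an uncountable set, so one of them is not isolated. Along a subsequence, the secant directions at that point converge to a unit vector $(d_0,d_1,d_2)$. The derivative of $Z_{xx}-rf''(\cdot+u)$ in this direction vanishes, so
$$d_0\,\partial_cZ_{xx}-d_1Z_{xxx}-(d_2/r)\,Z_{xx}=0 .$$
Since $Z_{xx}\ne0$, we have $(d_0,d_1)\neq(0,0)$. This is a third-order linear equation for $\zeta$ with polynomial coefficients. Its leading coefficient is $a^2(d_0-d_1a)$, which has at most one positive zero. ∎

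**Lemma 6.** *Suppose that $\tilde s/s$ is not constant. Then, near zero and up to additive constants,*
$$\varphi(z)=\gamma\log z+B(z),\qquad\tilde\varphi(z)=\gamma\log z+\tilde B(z),$$
*for convergent series $B(z)=\sum_{j\ge1}b_jz^j$ and $\tilde B(z)=\sum_{j\ge1}\tilde b_jz^j$. Moreover $\zeta$ is analytic on $(0,T)$, and*
$$\zeta^{(j)}(c)/j!=\tilde b_j\,\tilde s(c)^j-b_j\,s(c)^j\qquad\text{for all }j\ge1,\ c\in(0,T).\tag{8}$$

*Proof.* Write $f_1\sim f_2$ if, near $x=-\infty$, the difference $f_1-f_2$ is a convergent power series in $e^x$. This equivalence relation is preserved by translation. If $\zeta$ is analytic near $c$, then (6) gives $f\sim g(\cdot+v(c)-u(c))$.

The continuous function $v-u$ takes an interval of values. By Lemma 5, $f\sim f(\cdot+\Delta)$ for uncountably many $\Delta$. Choose two positive ones, $\Delta_1$ and $\Delta_2$, with irrational ratio.

Write $f(x+\Delta_1)-f(x)=\sum_{j\ge0}A_je^{jx}$. Put $\gamma=A_0/\Delta_1$ and $b_j=A_j/(e^{j\Delta_1}-1)$. Then $\pi(x)=f(x)-\gamma x-B(e^x)$ has period $\Delta_1$ near $-\infty$, and we extend it periodically to the line.

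The function $\pi(\cdot+\Delta_2)-\pi$ is periodic, has a limit at $-\infty$, and has mean zero over a period. It therefore vanishes. So the locally integrable function $\pi$ has a dense group of periods and is constant. This gives the form of $\varphi$. The form of $\tilde\varphi$ follows because $g\sim\gamma x$.

By (5), $\zeta(c+a)=\text{const}+\tilde B(\tilde s(c)a)-B(s(c)a)$ for $0<a<\min(a_0,T-c)$. The number $a_0>0$ does not depend on $c$, because the speeds are bounded. Hence $\zeta$ is analytic on $(0,T)$, and comparing coefficients gives (8). ∎

### A.3 Theorem 2

We will use the following observation twice.

(∗) *Suppose that $\zeta$ is analytic, $y=b_1s$ and $y'=2b_2s^2$ on $(0,T)$. Then either $y=0$, or $\tau$ is affine and a trend transfer makes $y=0$.*

Indeed, if $b_1\ne0$, then $\tau=b_1/y$ has constant derivative $-2b_2/b_1$. By (2), a transfer adds an arbitrary multiple of $1/\tau$ to $y$.

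**Part 1.** Normalise so that $\tilde s=s$. Apply (5) at a point where $\zeta$ is analytic. It shows that $\tilde\varphi-\varphi$ is a convergent power series near zero. As at the end of Lemma 6, $\zeta$ is then analytic on $(0,T)$ and satisfies the hypothesis of (∗). So after at most one transfer, $\zeta$ is constant. By (5), $\tilde\varphi-\varphi$ is constant on each interval $(0,s(c)(T-c))$, hence on $(0,U)$. Finally, (1) shows that $\tilde\alpha-\alpha$ is constant.

**Part 2.** It suffices to show that, after at most one transfer on each side, $y$ is affine. Indeed, Lemma 6 applies to the transferred pair, and (8) then gives $\tilde b_j\tilde s^j=b_js^j$ for $j\ge3$. Since $\tilde s/s$ is not constant, $b_j=\tilde b_j=0$ for $j\ge3$, which is (3). The cases $j=1,2$ of (8) give (4).

*Step 1: degenerate series.* Suppose that $b_i\tilde b_j=0$ whenever $i\ne j$. Then one of $B,\tilde B$ is zero, or both are multiples of the same monomial. In the first case (∗) applies to the other representation. In the second, (8) gives $\zeta'=0$ or $\zeta''=0$. Either way we are done.

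*Step 2: the speeds are analytic on an interval.* Now let $b_i\tilde b_j\neq0$ with $i\ne j$. Equations $i$ and $j$ of (8) have Jacobian in $(u,v)$ equal to
$$ij\,\big(\tilde b_ib_j\,\tilde s^{\,i}s^j-b_i\tilde b_j\,s^i\tilde s^{\,j}\big).$$
It vanishes for at most one value of $\tilde s/s$. By continuity there is an interval on which $\tilde s/s$ is nonconstant and avoids that value. There $u$ and $v$ are analytic, by the implicit function theorem. Choose an open subinterval $E$ on which $w\ne0$. For every $c\in E$, equation (7) holds on $(c,T)$, and hence on $(0,T)$ by analyticity.

*Step 3: neither time scale is affine on $E$.* We show that $y$ is affine. Let
$$Q_c(t)=\{1-p(c)(t-c)\}\{1-q(c)(t-c)\}$$
be the leading coefficient in (7). Its zeros are real.

For fixed real $t_0$, the analytic function $c\mapsto Q_c(t_0)$ is not identically zero on $E$. Otherwise one factor would vanish identically, and the corresponding time scale would be proportional to $t_0-c$.

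Suppose that the Taylor series of $y$ at a point $t_*\in(0,T)$ has finite radius $\varrho$. Choose $c\in E$ with $Q_c(t_*-\varrho)Q_c(t_*+\varrho)\ne0$. Then (7) is nonsingular at every point of the circle of convergence, so $y$ continues across the whole circle. This is impossible, and therefore $y$ is entire.

Next choose $c\in E$ with $pq\ne0$. Then (7) gives $|y'(t)|\le C(1+|y(t)|)/|t|$ for large complex $t$. Grönwall's inequality along rays shows that $y$ has polynomial growth. Hence $\zeta$ is a polynomial.

Suppose that its degree is $m\ge3$. Write $P_j(X,Y)=\tilde b_jY^j-b_jX^j$. By (8), the points $(s(c),\tilde s(c))$ lie on a curve $P_m=A$ with $A\ne0$. Both coefficients of $P_m$ are nonzero, since neither speed is constant. This Fermat curve has a smooth projective closure, so it is irreducible.

By (8) again, $P_{m-1}(s,\tilde s)$ is a polynomial in $c$ of degree exactly one, and $P_{m-2}(s,\tilde s)$ is one of degree exactly two. Eliminating $c$, we find that a polynomial
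$$A_2P_{m-1}^2+A_1P_{m-1}+A_0-P_{m-2},\qquad A_2\ne0,$$
vanishes at infinitely many points of the curve. It is therefore divisible by $P_m-A$. Comparing the terms of highest degree shows that $P_m$ divides $P_{m-1}^2$. But $P_m$ has $m$ distinct linear factors over $\mathbb C$, while $P_{m-1}$ is nonzero of degree $m-1$. This contradiction shows that $m\le2$.

*Step 4: one time scale is affine on $E$.* By symmetry, let $\tau=\ell$ on $E$, where $\ell$ is an affine function on the line. Then $1-pa=\ell(t)/\ell(c)$ and $p'=p^2$. With $F=\ell y$, equation (7) becomes
$$(1-qa)F'(t)+(p-w'/w)F(t)=\text{const}.\tag{9}$$

Suppose that $\tilde\tau$ also equals an affine function $\tilde\ell$ on $E$. Then $w'/w=p+q$, and (9) says that $\ell\tilde\ell y$ is affine. Since $w\ne0$, the functions $\ell$ and $\tilde\ell$ span the affine functions. So $y$ is a linear combination of $1/\ell$ and $1/\tilde\ell$.

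Suppose instead that $\tilde\tau$ is not affine on $E$. Differentiating (9) in $t$ gives $(1-qa)F''=(w+w'/w)F'$. If $F''\not\equiv0$, the affine functions $t\mapsto1-q(c)(t-c)$, for $c\in E$, are all proportional to a single affine function $\ell_*$. Then $\tilde\tau'/\tilde\tau=-q=\ell_*'/\ell_*$ on $E$, which makes $\tilde\tau$ affine there. Hence $F$ is affine, and $y=F/\ell$.

In both cases
$$y=y_0-\mu/\ell+\tilde\mu/\tilde\ell,\tag{10}$$
where $y_0$ is affine. We absorb a fraction with constant denominator into $y_0$, and omit fractions with zero numerator. Each remaining denominator is nonconstant and equals the corresponding time scale on $E$. If both fractions remain, their denominators have different zeros.

*Step 5: from $E$ to all entry dates.* Let $k=\ell'$ and $\tilde k=\tilde\ell'$. Put $G(z)=B'(z)-\mu/(1+kz)$ and $\tilde G(z)=\tilde B'(z)-\tilde\mu/(1+\tilde kz)$. By (8) and (10), for every $c\in(0,T)$ and small $a$,
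$$y_0(c+a)-\frac{\mu}{\ell(c)+ka}+\frac{\tilde\mu}{\tilde\ell(c)+\tilde ka}
=\tilde s\,\tilde G(\tilde sa)-s\,G(sa)-\frac{\mu}{\tau(c)+ka}+\frac{\tilde\mu}{\tilde\tau(c)+\tilde ka}.\tag{11}$$
For $c\in E$ the fractions cancel. Since $\tilde s/s$ is not constant on $E$, comparing the coefficients of $a^j$ for $j\ge2$ shows that $G$ and $\tilde G$ are affine. So for every $c$, (11) is an identity between rational functions of $a$, and the two sides have the same poles.

If only one fraction remains in (10), its denominator therefore equals the corresponding time scale everywhere. If both remain, then
$$\{\tau(c)/k,\ \tilde\tau(c)/\tilde k\}=\{\ell(c)/k,\ \tilde\ell(c)/\tilde k\}.$$
The two numbers on the right differ by a nonzero constant. By continuity, the matching that holds on $E$ holds on all of $[0,T]$. Each fraction in (10) can thus be removed by a trend transfer, which leaves $y=y_0$. This proves part 2.

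The converse follows by substituting (3) and (4) into (1). ∎

### A.4 Theorem 1

*Part 1.* Undoing a transfer and a normalisation in (3) gives an exceptional curve. So if $\lambda_0$ is not exceptional, every equivalent representation falls under part 1 of Theorem 2. Transfers exist exactly when $\tau$ is affine. A nonzero transfer changes $\alpha$, $\varphi$ and $\psi$ by nonconstant functions.

*Part 2.* An affine $\tau$ puts the graph of $s$ on the conic $s\,\tau(c)=1$. So the given representation admits no transfer, and it remains to exclude part 2 of Theorem 2.

In that case $b_2\ne0$, because $\lambda_0$ is not a gamma curve near zero. Then $\beta_2\ne0$, because $\tilde s/s$ is not constant. If $\tilde b_1=0$, then (4) puts the graph of $s$ on a line. If $\tilde b_1\ne0$, eliminating $\tilde s$ gives
$$\tilde b_2\,(b_1s+\beta_1+2\beta_2c)^2-\tilde b_1^2\,(b_2s^2+\beta_2)=0 .$$
The coefficient of $c^2$ is nonzero if $\tilde b_2\ne0$, and that of $s^2$ is nonzero otherwise. So the graph lies on a conic, contrary to the hypothesis.

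*Part 3.* Let $\lambda_0(z)=Cz^\gamma e^{bz}$, and use the converse in Theorem 2 with $b_1=b$ and $b_2=\tilde b_2=\beta_2=0$. If $s$ is not constant, take $\tilde s=s+1$ and $\tilde b_1=\beta_1=b$. If $s$ is constant, take any nonconstant $\tilde s$, with $\tilde b_1=0$ and $\beta_1=-bs$. ∎

## B Proofs for Section 4

Write $\eta=\log h$. All constants are uniform over the class and over $n$ and $d$.

### B.1 Linear functionals of the log rate

Let a region $D$ of the triangle be divided into rectangular cells with sides of order $n^{-2/5}$. Suppose that $\eta$ is bounded and Lipschitz on each cell, with uniform constants. On a cell $Q$ with $N_Q$ events, put
$$\hat\eta=\sum_{i=1}^{N_Q}\frac1i-\gamma_{\mathrm E}-\log(n|Q|),$$
where $\gamma_{\mathrm E}$ is Euler's constant.

**Lemma 7.** *If $W$ is bounded and Lipschitz, then $\int_DW(\hat\eta-\eta)$ has mean $O(|D|\,n^{-4/5})$ and variance $O(|D|/n)$.*

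*Proof.* Let $N$ be Poisson with mean $\nu\ge1$. Then
$$\mathbb E\sum_{i\le N}\frac1i=\int_0^\nu\frac{1-e^{-r}}r\,dr=\log\nu+\gamma_{\mathrm E}+O(e^{-\nu}).$$
The Poisson Poincaré inequality states that $\operatorname{Var}F(N)\le\nu\,\mathbb E\{F(N+1)-F(N)\}^2$ (Last and Penrose, 2017). It bounds the variance of this sum by $\nu\,\mathbb E(N+1)^{-2}\le2/\nu$.

Here $\nu=n\int_Qe^\eta\asymp n|Q|\asymp n^{1/5}$. By Taylor's theorem, $\log\{\nu/(n|Q|)\}$ is within $O(n^{-4/5})$ of the average of $\eta$ over $Q$. The covariance of $W$ and $\eta$ over $Q$ is also $O(n^{-4/5})$. This gives the mean. The cells are independent, so the variance is $O\big(\sum_Q|Q|^2/(n|Q|)\big)=O(|D|/n)$. ∎

### B.2 Theorem 3, upper bound

Since $|\beta|\le L$, the estimate $0$ suffices unless $R$ is below a small constant. We assume that it is. Then $n$ and $\sqrt n\,d$ are large, and for drifting speeds $d\ge n^{-2/5}$.

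*Step 1: the reference cohort.* Fix $I=[(c_1+a_1)/2,\ t_1]$, with $t_1<T$ large enough that $I$ contains $\max J+2a_2$ and the support of $\omega$. Fix smooth probability densities $\rho_0$ and $\rho_1$ with compact supports in $(0,c_1/2)$ and $(c_1/2,c_1)$.

For $c<c_1$ we have $\partial_c\partial_a\eta=\psi''(c+a)$ as distributions. Let $\chi$ be smooth and supported in $I$, and let $\Omega_\chi$ be the compactly supported primitive of $\chi-(\int\chi)\,\omega$. Integration by parts gives
$$\Psi(\chi):=\int\chi\,(\psi'-\beta)=-\iint\eta\;\partial_c\partial_a\{\rho_0(c)\,\Omega_\chi(c+a)\}\,dc\,da.\tag{12}$$
For smooth $\chi$ supported in $(a_1/2,2a_2)$, the convolution $\rho_1*\chi$ is supported in $I$, and
$$\Phi(\chi):=\int\chi\,(\varphi'+\beta)=-\iint\eta\;\rho_1(c)\,\chi'(a)\,dc\,da-\Psi(\rho_1*\chi).\tag{13}$$
Define $\hat\Psi$ and $\hat\Phi$ by putting $\hat\eta$ in place of $\eta$ on the right. They use only the reference cohort.

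*Step 2: two equations for each entry date.* Fix a smooth probability density $\chi_2$ with compact support in $(a_1,a_2)$, and put $\chi_1=-(a^2\chi_2)'$. For $r\in[1/2,2]$, $c\in J$ and $j=1,2$, define
$$m_j(r)=\Phi\big(\chi_j(\cdot/r)\big)=\int\chi_j(a)\,r\{\varphi'(ra)+\beta\}\,da,$$
$$Y_j(c)=-\int\chi_j'(a)\,\eta(c,a)\,da-\Psi\big(\chi_j(\cdot-c)\big).$$
By (1), $Y_j(c)=\int\chi_j(a)\{s\varphi'(sa)+\beta\}\,da$ with $s=s(c)$. Since $\int\chi_1=0$ and $\int\chi_2=1$,
$$Y_1(c)=m_1(s(c)),\qquad Y_2(c)=m_2(s(c))+\beta\{1-s(c)\}.\tag{14}$$
The $m_j$ have bounded $C^2$ norms. Moreover $m_1(r)=\int\chi_2(a)M(ra)\,da$, so (R3) gives $|m_1'|\ge a_1/L$.

Let $\hat m_j(r)=\hat\Phi(\chi_j(\cdot/r))$. Derivatives of the weights with respect to $r$ or $c$ are again smooth weights, supported in a fixed compact set on which $\eta$ is Lipschitz. Apply Lemma 7 to derivatives of order at most three, and use the one-dimensional Sobolev inequality. With probability at least $1-\varepsilon/2$,
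$$\|\hat m_j-m_j\|_{C^2}+\sup_{c\in J}\big|(\hat\Psi-\Psi)(\chi_j(\cdot-c))\big|\le Cn^{-1/2},\qquad j=1,2.\tag{15}$$
We condition on reference data that satisfy (15). They are independent of the events with $c\in J$.

Extend each $\hat m_j$ beyond $[1/2,2]$ along its tangent lines. Then $\hat m_1$ is a bijection of the line. For $x\in\mathbb R^2$ put
$$S(x)=1-\hat m_1^{-1}(x_1),\qquad V(x)=x_2-\hat m_2\big(\hat m_1^{-1}(x_1)\big).$$
Both functions have bounded Lipschitz gradients. By (14) and (15), with $Y=(Y_1,Y_2)$,
$$S(Y(c))=1-s(c)+O(n^{-1/2}),\qquad V(Y(c))=\beta\{1-s(c)\}+O(n^{-1/2}).\tag{16}$$

*Step 3: blocks of entry dates.* Divide $J$ into $K$ equal blocks. Take $K=K_0$ for stepwise speeds and $K=\lceil\max\{n^{1/3},2L|J|/d\}\rceil$ for drifting speeds. In both cases $K=O(n^{2/5})$, so the product of each block with $[a_1,a_2]$ can be divided into cells as in Lemma 7.

Assign the events with $c\in J$ at random to two halves. These are independent Poisson processes with intensity $nh/2$. From each half, estimate the average of $Y$ over block $i$ by substituting $\hat\eta$ (with $n/2$ for $n$) and $\hat\Psi$. Call the two estimates $\hat Y_i$ and $\hat Y_i^*$. By Lemma 7 and (15), each has bias $O(n^{-1/2})$ and variance $O(K/n)$.

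Let $S_i=S(\hat Y_i)$, $V_i=V(\hat Y_i)$ and $S_i^*=S(\hat Y_i^*)$. They have variances $O(K/n)$. Let $e_i$ be the average of $1-s$ over block $i$.

A function with Lipschitz gradient commutes with averaging up to an error of the order of the variance. Sampling contributes an error $O(K/n)$. By (14), variation of $Y$ within a block contributes $O(K^{-2})$ for drifting speeds and nothing for stepwise speeds. Both errors are $O(n^{-1/2})$, so (16) gives
$$\mathbb ES_i=\mathbb ES_i^*=e_i+O(n^{-1/2}),\qquad\mathbb E(V_i-\beta S_i)=O(n^{-1/2}).\tag{17}$$

*Step 4: the regression.* Put
$$\hat\beta=\frac{\sum_iS_i^*V_i}{\sum_iS_i^*S_i},\qquad\text{so that}\qquad\hat\beta-\beta=\frac{K^{-1}\sum_iS_i^*(V_i-\beta S_i)}{K^{-1}\sum_iS_i^*S_i}.$$
Set $\hat\beta=0$ if any step is undefined. Let $e^2=K^{-1}\sum_ie_i^2$. Then $e\ge d$ for stepwise speeds, and $e\ge d-L|J|/K\ge d/2$ for drifting speeds.

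The blocks and the halves are independent. By (17), the denominator of the last fraction has mean at least $e^2/2$, and the numerator has mean $O(e/\sqrt n)$. Each has variance
$$O\Big(\frac1{K^2}\sum_i\Big(e_i^2+\frac Kn\Big)\frac Kn\Big)=O\Big(\frac{e^2}n+\frac K{n^2}\Big).$$
We claim that this is $O(e^4R^2)$. It suffices to check that $\sqrt K/(nd^2)=O(R)$, which is clear for stepwise speeds. For drifting speeds,
$$\frac{\sqrt K}{nd^2}\le C\Big(\frac1{nd^{5/2}}+\frac1{n^{5/6}d^2}\Big),\qquad\frac1{n^{5/6}d^2}=\Big(\frac1{\sqrt n\,d}\Big)^{1/3}\Big(\frac1{nd^{5/2}}\Big)^{2/3}\le R .$$
Since $R$ is small, Chebyshev's inequality shows that, with conditional probability at least $1-\varepsilon/2$, the denominator exceeds $e^2/4$ and the numerator is $O(e^2R)$. ∎

### B.3 Theorem 3, lower bound

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over independent components. We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form. Suppose that a mixture of laws with $\beta=0$ and a mixture of laws with $\beta=\Delta$ have $\mathsf H^2\le1/4$. Then every estimator errs by at least $\Delta/2$, with probability at least $1/4$, under one of these laws.

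Let $\varphi_0(z)=\frac12\log z-z^{3/2}$, a Weibull curve. For $\Delta\in[0,1]$ take $\alpha(c)=-\Delta c$, $\varphi(z)=\varphi_0(z)-\Delta z$ and $\psi(t)=\Delta t$. Conditions (R2) and (R3) hold for large $L$. The trend is $\beta=\Delta$, and
$$h_{\Delta,s}(c,a)=e^{\varphi_0(s(c)a)}\,e^{\Delta a\{1-s(c)\}}.$$
We always take $s=1$ outside $J$.

*The first term.* Take $s=1+d$ on $J$, which is allowed in both classes. For Poisson processes, $\mathsf H^2$ is at most the squared $L^2$ distance between the square roots of the intensities. Here that is $O(n\Delta^2d^2)$. So $\Delta$ can be a small multiple of $\min\{1,1/(\sqrt n\,d)\}$. The two laws have the same speeds. This settles stepwise speeds, known speeds, and drifting speeds with $nd^3\ge1$.

*The second term.* Let $nd^3<1$. Divide $J$ into $K=\lceil1/d\rceil$ equal blocks. On each block let $\xi$ be the symmetric tent function of height $\sqrt3\,d$. Put $s=1\pm\xi$, with independent uniform signs on the blocks. For large $L$, every such path belongs to the drifting class. The mixture over signs is a product over blocks, so we first consider one block.

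Let $\nu_{\Delta,\pm}=n\,h_{\Delta,1\pm\xi}$ on the part of the triangle above the block. Put $\nu_*=(\nu_{0,+}\nu_{0,-})^{1/2}$, whose total mass is $O(nd)$, and let $r_{\Delta,\pm}=\nu_{\Delta,\pm}/\nu_*-1$. The function $z\varphi_0'(z)$ is bounded on bounded intervals, so, uniformly,
$$r_{\Delta,\pm}=O(d),\qquad r_{\Delta,\pm}-r_{0,\pm}=\mp\Delta a\xi+O(\Delta d^2).\tag{18}$$

Let $\mathbb E_*$ refer to the Poisson process with intensity $\nu_*$, and take inner products in $L^2(\nu_*)$. The intensity $(1+r)\nu_*$ has likelihood ratio
$$\mathcal L_r=e^{-\int r\,d\nu_*}\prod_{\text{events }x}\{1+r(x)\},\qquad\text{and}\qquad\mathbb E_*\mathcal L_r\mathcal L_{r'}=e^{\langle r,r'\rangle}.$$
The mixture on the block has density $p_\Delta=\frac12(\mathcal L_{r_{\Delta,+}}+\mathcal L_{r_{\Delta,-}})$.

Since $(1+r_{0,+})(1+r_{0,-})=1$, the inequality of arithmetic and geometric means gives
$$p_0\ge\exp\big\{\tfrac12\langle r_{0,+},r_{0,-}\rangle\big\}\ge e^{-Cnd^3}\ge e^{-C}.$$
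Expanding the exponential of the inner product, we obtain
$$\mathsf H^2(p_\Delta,p_0)\le C\,\mathbb E_*(p_\Delta-p_0)^2=C\sum_{j\ge1}\frac1{j!}\Big\|\frac12\sum_\pm\big(r_{\Delta,\pm}^{\otimes j}-r_{0,\pm}^{\otimes j}\big)\Big\|^2 .$$
For $j=1$ the leading terms in (18) cancel, and the contribution is $O(\Delta^2nd^5)$.

For the other terms, (18) gives $\|r_{\Delta,\pm}\|\le\sigma$ and $\|r_{\Delta,\pm}-r_{0,\pm}\|\le\Delta\sigma$ for all $\Delta\in[0,1]$, where $\sigma^2=Cnd^3$. By telescoping, the $j$th norm is at most $j\Delta\sigma^j$. Since $\sigma$ is bounded, the terms with $j\ge2$ contribute $O(\Delta^2n^2d^6)$.

Summing over the $K\le2/d$ blocks, the two mixtures satisfy
$$\mathsf H^2\le C\Delta^2\,(nd^4+n^2d^5).$$
Here $nd^4<1$. The right side is therefore at most $1/4$ when $\Delta$ is a small multiple of $\min\{1,1/(nd^{5/2})\}$. For $nd^3<1$ this is of the same order as $R$. ∎
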